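# An inexact generalized Newton method with a dimension-independent superlinear rate for convex sparse and finite element problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize averages of $n$ second order C-differentiable element functions whose generalized Hessians lie between fixed positive bounds. Two structures are treated: sparse problems with elements of bounded size and overlap, and Dirichlet problems discretized by linear finite elements on uniform meshes of a cube. Each inexact generalized Newton step is preceded by a local relaxation that costs $O(n)$ operations. If the elements belong to a fixed semialgebraic family and the forcing terms are $O(k^{-1/2})$, then $k$ iterations reduce the error by the factor $(C/k)^{ck}$. The constants do not depend on $n$, the data or the starting point, and neither strict complementarity nor regularity of the solution is assumed. We also prove two lower bounds for deterministic methods. In two space dimensions, methods that always evaluate the elements simultaneously have no mesh-independent superlinear rate. In one space dimension, no method with $O(n)$ element evaluations per iteration improves the form of our bound.

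*AMS classification:* 90C30; 49M15; 65N55

*Keywords:* Inexact generalized Newton method; Second order C-differentiable; Norm gap; Mesh independence

## 1. Introduction

Consider the partially separable problem

$$\min_{x\in X}\ f(x)=\frac1n\sum_{i=1}^n\varphi_i(B_ix)-\langle b,x\rangle , \tag{1}$$

where $X$ is a finite-dimensional space, the maps $B_i:X\to\mathbb R^d$ are linear, $d$ is fixed and $n$ is large. The elements $\varphi_i$ need not be twice differentiable. Pu and Zhang [18], building on Qi [19], introduced the following substitute for the Hessian.

**Definition 1.1.** A differentiable function $\varphi$ is *second order C-differentiable* on $\mathbb R^d$ with *C2 operator* $T$ if $T$ is upper semicontinuous, its values are nonempty compact sets of matrices, and for every $z$,

$$\nabla\varphi(z+u)-\nabla\varphi(z)-Vu=o(|u|),\qquad V\in T(z+u),\quad u\to0. \tag{2}$$

It has *degree* $\rho>1$ if the remainder is $O(|u|^\rho)$.

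C2 operators obey an exact sum rule, so an operator for $f$ is assembled from those of the elements. With $g=\nabla f$ and an assembled matrix $V$ at $x$, an inexact generalized Newton step $s$ satisfies

$$Vs=-g(x)+r, \tag{3}$$

where the norm of $r$ is at most a forcing term $\eta$ times that of $g(x)$ (see [5, 20]). For degree $\rho$, positive definite matrices and $\eta=O(\|g\|^{\rho-1})$, local convergence of order $\rho$ is proved in [18].

Inexact methods are meant for large problems, but this theorem does not control its neighborhood of convergence as $n$ grows. An error with a small mean square can be concentrated on the few elements that are near a kink, and there (2) gains nothing. In function spaces this is the *norm gap*: a superposition operator such as $\max\{0,\cdot\}$ satisfies the analogue of (2) from $L^p$ to $L^2$ for $p>2$, but not for $p=2$ [10, 23].

The known remedies use a smoothing operator contained in the problem, such as the solution operator in optimal control. It either closes the gap directly [10] or supplies a *smoothing step* from $L^2$ back to $L^p$ [12, 23]. The mesh-independence theorem of [11] uses such structure together with strict complementarity. When the nonsmooth function acts on the highest derivative, as in elastoplasticity, there is no such operator. Superlinear convergence is then known on each fixed mesh, while the function space result needs additional regularity hypotheses [9]. The superlinear rates in Hilbert space of [1] assume an estimate like (2) in the Hilbert norm. Growth of iteration counts under refinement is studied in [17] for obstacle-type problems, which we do not cover.

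In this paper we construct a smoothing step that needs no smoothing operator. It relaxes the problem wherever the residual is concentrated, and it costs $O(n)$ operations. For the sparse and finite element problems of Assumption 2.1, with elements from a fixed semialgebraic family and $\eta_k=O(k^{-1/2})$, alternating this step with (3) gives

$$\|x_k-x_*\|\le (C/k)^{ck}\,\|x_0-x_*\|,\qquad k\ge1. \tag{4}$$

The constants $C,c>0$ are the same for all $n$, $b$, $x_0$ and all choices of elements from the family. We know of no earlier mesh-independent superlinear bound for these finite element problems without assumptions on the solution.

Several ingredients are classical. Local nonlinear corrections before a Newton step are used in nonlinear elimination [13], nonlinear preconditioning [4] and nonsmooth Newton multigrid [8]. Our relaxation is of Gauss–Southwell type, and its multilevel form is close to the adaptive relaxation of Rüde [22]. The higher integrability argument goes back to Meyers [14] and to Gehring, Giaquinta and Modica (see [7]). The new points are that a linear amount of relaxation produces the $L^p$ bound that the Newton step needs, and that this yields (4) for all data.

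Section 2 describes the problems and measures the remainder in (2) over all scales. Section 3 constructs the smoothing step. Section 4 gives the algorithm and its rates, and Section 5 contains the lower bounds.

## 2. Partially separable C-differentiable functions

We write $|\cdot|$ for Euclidean norms and for volumes, and put

$$\|x\|_p=\Big(\frac1n\sum_{i=1}^n|B_ix|^p\Big)^{1/p},\qquad \|x\|=\|x\|_2 .$$

The gradient $g(x)$ is regarded as a linear functional, with dual norm $\|g(x)\|_*$.

**Assumption 2.1.** Each $\varphi_i$ is second order C-differentiable on $\mathbb R^d$ with a C2 operator $T_i$. All matrices in $T_i(z)$ are symmetric with eigenvalues in $[\mu,L]$, where $\mu>0$. One of the following holds.

**(S)** $X=\mathbb R^N$, and $B_ix$ lists $d$ distinct coordinates of $x$. Every coordinate occurs in at least one and at most $\Delta$ lists.

**(F)** $\Omega=(0,1)^D$ is divided into cubes of side $h=2^{-J}$, $J\ge1$, and these into the simplices $K_1,\dots,K_n$ of the standard Kuhn triangulation. The space $X$ consists of the continuous piecewise affine maps $\overline\Omega\to\mathbb R^m$ that vanish on $\partial\Omega$. The value $B_ix$ is that of $Bx$ on $K_i$, where $B$ is the gradient or, if $m=D$, possibly the symmetric gradient.

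This assumption is in force throughout. A constant is *structural* if it depends only on $\mu,L$ and on $(d,\Delta)$ or $(D,m)$. Unless stated otherwise, $C$ is a structural constant that may change from line to line.

In case (F), Korn's inequality gives $\|x\|\le\|\nabla x\|_{L^2}\le\sqrt2\|x\|$. In nodal coordinates the condition number is of order $h^{-2}$.

An *element evaluation* returns $\varphi_i(z)$, $\nabla\varphi_i(z)$ and $T_i(z)$ for one pair $(i,z)$. Our algorithm needs only one member of $T_i(z)$.

**Lemma 2.2.** *For an element $\varphi$ with operator $T$, we have $\nabla\varphi(z+u)-\nabla\varphi(z)=Au$ for some $A$ in the closed convex hull of $T([z,z+u])$.*

**Proof.** The map $t\mapsto\nabla\varphi(z+tu)$ is Lipschitz on $[0,1]$ by [18, Proposition 2.4]. Where its derivative exists, it lies in $T(z+tu)u$, by (2) and upper semicontinuity. Integrate over $t$. □

Hence $f$ is $\mu$-strongly convex and $g$ is $L$-Lipschitz in our norms. Let $x_*$ be the minimizer and $\delta(x)=(f(x)-f(x_*))^{1/2}$. Then

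$$\frac\mu2\|x-x_*\|^2\le\delta(x)^2\le\frac L2\|x-x_*\|^2,\qquad 2\mu\,\delta(x)^2\le\|g(x)\|_*^2\le2L\,\delta(x)^2. \tag{5}$$

**Definition 2.3.** The *defect* of an element at the point $z$ and scale $t>0$ is

$$\omega(z,t)=\sup\big\{\,t^{-1}|\nabla\varphi(z+u)-\nabla\varphi(z)-Vu| : |u|=t,\ V\in T(z+u)\big\}.$$

The element is *$M$-summable* if

$$\sum_{l\in\mathbb Z}\ \sup_{2^l\le t\le2^{l+1}}\omega(z,t)\le M\qquad\text{for all }z. \tag{6}$$

Lemma 2.2 gives $\omega\le L$. Condition (2) says that $\omega(z,t)\to0$ as $t\to0$, but near a kink this is not uniform in $z$. The bound (6) is uniform because it allows the bad scales to depend on $z$.

**Proposition 2.4.** *Let $(\varphi_a,T_a)$ be a family of elements as in Assumption 2.1, and suppose that the graphs of $\varphi_a(z)$ and $T_a(z)$, as maps of $(a,z)$, are semialgebraic. Then all members are $M$-summable with one constant $M$.*

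**Proof.** Put $G=\nabla\varphi_a$. The defect is semialgebraic in $(a,z,t)$. By semialgebraic choice [6], there are a unit vector $u$ and a matrix $V\in T_a(z+tu)$, both semialgebraic in $(a,z,t)$, such that

$$v=\frac{G(z+tu)-G(z)}t\qquad\text{satisfies}\qquad|v-Vu|\ge\omega/2 .$$

We use the monotonicity theorem with uniform finiteness [6]. For every $(a,z)$, a bounded number of points cut $(0,\infty)$ into intervals on which $\omega$ and all entries of $u,v,V$ are $C^1$ and monotone in $t$. These functions are bounded by $\max\{1,L\}$. Their total variations are therefore bounded independently of $(a,z)$.

Let $t$ lie in one of these intervals and put $y(t)=z+tu(t)$. Condition (2) at $y(t)$ gives

$$G(y(s))-G(y(t))=V(s)(y(s)-y(t))+o(|s-t|).$$

Hence $(tv)'=V(u+tu')$, that is, $v-Vu=t(Vu'-v')$. It follows that

$$\int_0^\infty\omega(z,t)\,\frac{dt}t\le2\int_0^\infty(L|u'|+|v'|)\,dt,$$

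which is uniformly bounded. On a dyadic interval, the supremum of $\omega$ is at most its mean with respect to $dt/t$ plus its variation. Summation gives (6). □

**Remark 1.** For a semialgebraic function with Lipschitz gradient, the Clarke Jacobian of the gradient is a C2 operator [2]. In a semialgebraic family it also depends semialgebraically on the parameter. Thus the proposition applies to $\frac12|z|^2$ plus a Huber function of $|z|$, as in regularized Bingham flow. It also applies to

$$\tfrac\kappa2(\operatorname{tr}z)^2+\tfrac12|z|^2-\tfrac\beta2\big(|\operatorname{dev}z-a|-\sigma\big)_+^2,\qquad\kappa\ge0,\quad 0<\beta<1,$$

the energy density of a time step in von Mises plasticity with linear hardening. The parameters $a$ and $\sigma\ge0$ may vary arbitrarily between elements.

## 3. A smoothing step

**Theorem 3.1.** *There are structural constants $p>2$, $q\in(0,1)$ and $C$, and a procedure $\mathcal S$, such that for every $x\in X$ the point $y=\mathcal S(x)$ satisfies*

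$$\delta(y)\le q\,\delta(x),\qquad\|y-x_*\|_p\le C\,\delta(x). \tag{7}$$

*The procedure uses at most $Cn$ element evaluations and arithmetic operations.*

We may assume that $x\ne x_*$. The sparse case shows the idea.

**Proof in case (S).** In the Euclidean norm, $nf$ is $\mu$-strongly convex and its gradient $G$ is $L\Delta$-Lipschitz. Also $N\le dn\le\Delta N$. Fix $\tau=|G(x)|/\sqrt N$ at the input point, so that

$$n\,\delta(x)^2\le N\tau^2/(2\mu),\qquad\tau\le C\delta(x).$$

First subtract $G/(L\Delta)$ from $x$. This multiplies $\delta^2$ by at most $1-\mu/(L\Delta)$. Then, while some current component has $|G_j|>\tau$, subtract $G_j/(L\Delta)$ from the $j$th coordinate.

Each coordinate step lowers $nf$ by at least $\tau^2/(2L\Delta)$, so there are at most $NL\Delta/\mu$ of them. Each costs $O(1)$ if we keep a list of the indices with $|G_j|>\tau$.

At the final point $y$, Lemma 2.2 gives $G(y)=A(y-x_*)$. Here $A=\sum B_i^{\mathrm T}A_iB_i$, and each $A_i$ is symmetric with eigenvalues in $[\mu,L]$. The matrix $I-A/(L\Delta)$ has norm at most $1-\mu/(L\Delta)$ on $\ell^2$ and at most $1+\sqrt d$ on $\ell^\infty$. By Riesz–Thorin interpolation, for some structural $p>2$ its norm on $\ell^p$ is at most a structural constant less than one. The Neumann series gives

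$$|y-x_*|_{\ell^p}\le C|G(y)|_{\ell^p}\le C\tau N^{1/p},$$

and (7) follows. □

In case (F) we must relax on all scales. A *cube of level* $j$, $0\le j\le J$, is a dyadic cube $Q=\xi_Q+[0,2^{-j})^D$ contained in $Q_0=[0,1)^D$. Let $Q^*$ be the closed concentric cube with three times its side. We say that $P$ and $Q$ *touch* if $P^*\cap Q^*\ne\emptyset$.

Let $\psi_Q$ be $2^{j(D-2)/2}$ times the hat function of the node $\xi_Q$ in the Kuhn triangulation of mesh size $2^{-j}$. Put $\psi_Q=0$ if $\xi_Q\in\partial\Omega$. These triangulations are nested. We use the stability of the multilevel splitting behind the BPX preconditioner [3, 16]: there is $\Lambda>1$, depending only on $D$, such that for all $v\in X$,

$$\Lambda^{-1}\|v\|^2\le\min\Big\{\sum_Q|c_Q|^2:\ v=\sum_Qc_Q\psi_Q,\ c_Q\in\mathbb R^m\Big\}\le\Lambda\|v\|^2. \tag{8}$$

At the current point, let $g_Q\in\mathbb R^m$ have components $\langle g,\psi_Qe_l\rangle$, and put

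$$E(Q)^2=\sum_{P\subset Q}|g_P|^2 .$$

By duality, (8) gives

$$\Lambda^{-1}\|g\|_*^2\le E(Q_0)^2\le\Lambda\|g\|_*^2. \tag{9}$$

To *relax* $Q$ means to subtract $(L\Lambda)^{-1}\sum_{P\subset Q}g_P\psi_P$ from the current point. This changes the point only in $Q^*$. By (8), it lowers $f$ by at least $E(Q)^2/(2L\Lambda)$.

The pair $(g_Q,E(Q)^2)$ is stored as the *record* of $Q$. At level $J$ it is computed in $O(1)$ operations from $b$ and the element gradients in $Q^*$. At a level $j<J$ it is computed in $O(1)$ operations from the records of the cubes $P$ of level $j+1$ with $\xi_P-\xi_Q\in2^{-j-1}\{-1,0,1\}^D$. These cubes satisfy $P^*\subset Q^*$.

**Algorithm 3.2** (*Smoothing step in case* (F)).

*Step 0.* Compute all records and fix $\tau=E(Q_0)$. Relax $Q_0$, update the element gradients and mark all cubes.

*Step 1.* If no cube is marked, return the current point. Otherwise visit a marked cube $Q$ of the finest marked level: unmark it, recompute its record, and mark the cubes of the next coarser level whose records use it.

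*Step 2.* If $E(Q)^2>\tau^2|Q|$, relax $Q$, update the element gradients in $Q^*$, and mark all cubes of the same or finer levels that touch $Q$, including $Q$. In either case, go to Step 1.

**Lemma 3.3.** *Algorithm 3.2 stops after at most $Cn$ element evaluations and operations. Its output $y$ satisfies $\delta(y)\le q\delta(x)$ with a structural $q<1$, and at $y$,*

$$E(Q)^2\le\tau^2|Q|\qquad\text{for every cube }Q. \tag{10}$$

**Proof.** A change in an input of a record marks its cube. Therefore all finer records are correct whenever a cube is visited, and all records are correct at termination. Each cube passes the test at its last visit, which gives (10).

By (5) and (9), $\tau$ and $\delta(x)$ are comparable. Hence Step 0 gives the contraction, and later relaxations only lower $f$. Every relaxation of a cube $R$ lowers $f$ by at least $\tau^2|R|/(2L\Lambda)$. Counting repetitions, we obtain

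$$\sum_{R\ \mathrm{relaxed}}|R|\le2L\Lambda\,\delta(x)^2/\tau^2\le C. \tag{11}$$

Relaxing $R$ by prolongation from level to level, with the updates and markings of Step 2, costs $O(n|R|)$. By (11) these costs add up to $O(n)$.

It remains to count the visits. Their number is at most the number of times that an unmarked cube becomes marked.

Fix a level $i$. Divide the run into periods, each beginning with the relaxation of a cube of level at most $i$. Consider one period. Let $R_0$ be its opening cube and $R_1,R_2,\dots$ the other cubes relaxed in it, all of level greater than $i$.

Just before the period begins, no cube of level greater than $i$ is marked. During the period, all visits at levels greater than $i$ precede all other visits. So each cube of level $i$ becomes marked at most once in the period.

Every cube of level at least $i$ that receives a mark in the period touches a previously relaxed $R_a$. This is clear for marks that follow a relaxation. For the marks of Step 1 it follows by induction from the inclusion $P^*\subset Q^*$. In particular each $R_a$, $a\ge1$, touches an earlier one, and $\bigcup_aR_a^*$ is connected.

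At most $C2^{iD}|R_0|$ cubes $Q$ of level $i$ have $Q^*$ within distance $2^{-i}$ of $R_0^*$. For any other cube $Q$ of level $i$ marked in the period, choose a point in $Q^*\cap\bigcup_aR_a^*$. By connectedness, the sets $R_a^*$, $a\ge1$, that meet the ball of radius $2^{-i}$ about this point have total diameter at least $2^{-i}$. A given $R_a$ is counted in this way for a bounded number of cubes $Q$. Thus the period marks at most

$$C\Big(2^{iD}|R_0|+2^i\sum_{a\ge1}\operatorname{diam}R_a\Big)$$

cubes of level $i$.

Now sum over the periods and over $i$. A relaxation of a cube $R$ of level $j$ contributes at most

$$C\Big(\sum_{i=j}^J2^{iD}|R|+\sum_{i<j}2^{i-j}\Big)\le Cn|R|.$$

By (11) there are $O(n)$ visits.

Finally, keep one list of marked cubes for each level and a pointer to the finest nonempty list. The pointer moves to finer levels only after the relaxation of a cube $R$, and then by at most $J-j\le n|R|$ levels. Its total movement is therefore $O(n)$. □

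**Lemma 3.4.** *If (10) holds at $y$, then $\|y-x_*\|_p\le C(\|y-x_*\|+\tau)$ for a structural $p>2$.*

**Proof.** Extend the triangulation to $\mathbb R^D$, and extend $e=y-x_*$ by zero. In this proof $P$ is an arbitrary closed axis-parallel cube of side $t$, and $\lambda P$ is its concentric dilate. Write

$$A_r(F,P)=\Big(|P|^{-1}\int_P|F|^r\Big)^{1/r},\qquad\nu=\max\Big\{1,\frac{2D}{D+2}\Big\}<2 .$$

We shall show that $F=|\nabla e|+\tau$ satisfies

$$A_2(F,P)\le CA_\nu(F,2P)\qquad\text{for all }P. \tag{12}$$

Gehring's lemma [7, Chapter V, Proposition 1.1] states that (12) implies $A_p(F,P)\le C'A_2(F,2P)$ for all $P$, where $p>2$ and $C'$ depend only on $D$, $\nu$ and the constant in (12). Taking $P=\overline\Omega$ then proves the lemma.

If $t<16h$, every simplex that meets $P$ occupies a fixed fraction of $2P$. Since $F$ is constant on simplices, (12) holds. Assume from now on that $t\ge16h$.

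We first claim that

$$|\langle g(y),v\rangle|\le C\tau|P|^{1/2}\|v\|\qquad\text{for all }v\in X\text{ supported in }2P. \tag{13}$$

Let $j\ge1$ be the largest integer with $2^{-j}\ge2t$, or $j=1$ if there is none. The support of $v$ lies in a cube $U\subset\overline\Omega$ made of $2^D$ cubes of level $j$, and $|U|\le C|P|$. Apply (8), rescaled to $U$. It gives $v=\sum c_Q\psi_Q$ with $\sum|c_Q|^2\le\Lambda\|v\|^2$, where only subcubes of those $2^D$ cubes occur. The Cauchy–Schwarz inequality and (10) give (13).

If $\frac74P\subset\overline\Omega$, let $\bar e$ be the mean of $e$ over $2P$. Otherwise let $\bar e=0$; in that case $e$ vanishes on a fixed fraction of $2P$. In both cases the Sobolev–Poincaré inequality gives

$$A_2(e-\bar e,2P)\le Ct\,A_\nu(\nabla e,2P). \tag{14}$$

Choose a cutoff $0\le\zeta\le1$ with Lipschitz constant $C/t$, equal to $1$ on $\frac54P$ and to $0$ outside $\frac32P$. Let $v_1$ and $v_2$ be the nodal interpolants of $\zeta(e-\bar e)$ and $\zeta^2(e-\bar e)$. Both belong to $X$ and are supported in $\frac74P$. Moreover $\nabla v_1=\nabla e$ on $P$.

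For a simplex $K$ meeting $\frac32P$, let $\zeta_K$ be the value of $\zeta$ at one vertex, and let $\beta_K=t^{-1}\max_K|e-\bar e|$. The oscillation of $\zeta$ on $K$ is at most $Ch/t$. Hence, on $K$,

$$|\nabla v_1-\zeta_K\nabla e|\le C\beta_K,\qquad|\nabla v_2-\zeta_K^2\nabla e|\le C\Big(\zeta_K+\frac ht\Big)\beta_K,\qquad\frac ht|\nabla e|\le C\beta_K .$$

Summing over these simplices, put

$$\alpha^2=\sum|K|\,\zeta_K^2\,\big|Be|_K\big|^2,\qquad\beta^2=\sum|K|\,\beta_K^2 .$$

Then $\|v_1\|$ and $\|v_2\|$ are at most $\alpha+C\beta$. Since $e$ is affine on each simplex, (14) gives $\beta\le C|P|^{1/2}A_\nu(\nabla e,2P)$.

The element gradients are strongly monotone and Lipschitz, and $g(x_*)=0$. Therefore

$$\langle g(y),v_2\rangle=\frac1n\sum_i\big(\nabla\varphi_i(B_iy)-\nabla\varphi_i(B_ix_*)\big)\cdot B_iv_2\ \ge\ \mu\alpha^2-C(\alpha\beta+\beta^2).$$

By (13), the left side is at most $C\tau|P|^{1/2}(\alpha+\beta)$. It follows that $\alpha\le C(\beta+\tau|P|^{1/2})$. Korn's inequality now gives

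$$\|\nabla e\|_{L^2(P)}\le\sqrt2\,\|v_1\|\le C|P|^{1/2}\big(A_\nu(\nabla e,2P)+\tau\big),$$

which implies (12). □

In case (F), Theorem 3.1 follows from Lemmas 3.3 and 3.4, because $\tau$ and $\|y-x_*\|$ are both at most $C\delta(x)$.

## 4. The algorithm and its rate of convergence

**Algorithm 4.1** (*Inexact generalized Newton method with smoothing*).

*Step 0.* Choose any $x_0\in X$ and set $k=0$.

*Step 1.* If $g(x_k)=0$, stop. Otherwise compute $y_k=\mathcal S(x_k)$.

*Step 2.* Choose $V_{k,i}\in T_i(B_iy_k)$ and put $V_k=\frac1n\sum_iB_i^{\mathrm T}V_{k,i}B_i$. Find $s_k$ such that

$$V_ks_k=-g(y_k)+r_k,\qquad\|r_k\|_*\le\eta_k\|g(y_k)\|_* .$$

*Step 3.* If $f(y_k+s_k)\le f(y_k)$, set $x_{k+1}=y_k+s_k$. Otherwise set $x_{k+1}=y_k$. Increase $k$ and go to Step 1.

An iteration uses one inexact linear solve and $O(n)$ element evaluations and other operations. The residual can be tested in the Euclidean norm in case (S), and in the norm (9) in case (F). This changes $\eta_k$ by a structural factor.

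Write $\delta_k=\delta(x_k)$, and continue the sequence by $x_*$ if the algorithm stops. By (7), $\delta_{k+1}\le q\delta_k$ for any forcing terms. Let $\omega_i$ be the defect of the $i$th element, and define

$$W(t_1,t_2)=\frac1n\sum_{i=1}^n\ \sup_{t_1<t\le t_2}\omega_i(B_ix_*,t),\qquad\gamma=\frac12-\frac1p .$$

The next lemma shows that the progress of an iteration depends on the average of the defects, and not on the largest one.

**Lemma 4.2.** *If $\delta_k>0$, then for every $\lambda>1$,*

$$\delta_{k+1}\le C\,\delta_k\big(\eta_k+\lambda^{-\gamma}+W(\delta_k/\lambda,\lambda\delta_k)^\gamma\big). \tag{15}$$

**Proof.** Put $e=y_k-x_*$, $u_i=B_ie$ and

$$R_i=V_{k,i}u_i-\nabla\varphi_i(B_iy_k)+\nabla\varphi_i(B_ix_*).$$

Then $V_k(e+s_k)=\frac1n\sum B_i^{\mathrm T}R_i+r_k$, so

$$\mu\|y_k+s_k-x_*\|\le\Big(\frac1n\sum_i|R_i|^2\Big)^{1/2}+C\eta_k\delta_k .$$

We have $|R_i|\le L|u_i|$, and $\|e\|_p\le C\delta_k$ by (7). Split $\frac1n\sum|R_i|^2$ into three parts.

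The indices with $|u_i|\le\delta_k/\lambda$ contribute at most $L^2\lambda^{-2}\delta_k^2$.

Those with $|u_i|>\lambda\delta_k$ contribute at most $L^2(\lambda\delta_k)^{2-p}\|e\|_p^p\le C\lambda^{2-p}\delta_k^2$.

For the remaining indices, $|R_i|\le\omega_i(B_ix_*,|u_i|)\,|u_i|$. Use Hölder's inequality with exponents $p/2$ and $1/(2\gamma)$, together with $\omega_i\le L$. These indices contribute at most $C\delta_k^2\,W(\delta_k/\lambda,\lambda\delta_k)^{2\gamma}$.

Finally, $2\gamma\le\min\{2,p-2\}$, and Step 3 gives $\delta_{k+1}\le\delta(y_k+s_k)$. With (5) this proves (15). □

The following is our main theorem. By Proposition 2.4, its hypothesis on the elements holds for every semialgebraic family.

**Theorem 4.3.** *Let Assumption 2.1 hold, let all elements be $M$-summable, and let $\eta_k\le M(k+1)^{-1/2}$. Then for every $b$ and $x_0$, Algorithm 4.1 satisfies*

$$\|x_k-x_*\|\le(C/k)^{ck}\,\|x_0-x_*\|,\qquad k\ge1,$$

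*where $c>0$ is structural and $C$ depends only on $M$ and the structural parameters. In particular, the error is reduced by a factor $\varepsilon$ within*

$$O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)$$

*iterations as $\varepsilon\to0$, uniformly in $n$, the data and the starting point.*

**Proof.** In this proof $C$ may depend on $M$. Fix $k$ with $\delta_k>0$ and take $\lambda=2k$. Averaging (6) over the elements gives

$$\sum_{l\in\mathbb Z}W(2^l,2^{l+1})\le M .$$

The interval $(\delta_j/\lambda,\lambda\delta_j]$ meets $(2^l,2^{l+1}]$ only if $2^l/\lambda\le\delta_j\le2^{l+1}\lambda$. Since $\delta_{j+1}\le q\delta_j$, for a given $l$ this happens for at most $C\log(2k)$ indices $j$. Hence

$$\sum_{j<k}W(\delta_j/\lambda,\lambda\delta_j)\le C\log(2k).$$

Also $\eta_j^{1/\gamma}\le C/(j+1)$, because $\gamma<1/2$. Lemma 4.2 therefore yields

$$\sum_{j<k}(\delta_{j+1}/\delta_j)^{1/\gamma}\le C\log(2k).$$

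As in the explicit analysis of quasi-Newton methods [21], we apply the inequality between the arithmetic and geometric means:

$$\frac{\delta_k}{\delta_0}\le\Big(\frac{C\log(2k)}k\Big)^{\gamma k}.$$

By (5), the assertion follows with $c=\gamma/2$ and a larger $C$. □

**Remark 2.** Conjugate gradients, with the BPX preconditioner in case (F), meet this forcing condition in $O(\log(k+2))$ inner iterations. The total arithmetic cost is then $O(n\log(1/\varepsilon))$, as for a linear multilevel solver. The gain over the linear rate of a preconditioned gradient method is in the number of nonlinear iterations and element evaluations. The exponent $c$ may be small when $L/\mu$ is large.

Information about the solution gives more. The next theorem is a counterpart of [18, Theorem 4.6] that is uniform in $n$, at the price of a lower order. It does not need summability.

**Theorem 4.4.** *Let Assumption 2.1 hold and let $1<\rho\le2$. Suppose that $W(0,t)\le Mt^{\rho-1}$ for $0<t\le1$ and that $\eta_k\le M\|g(y_k)\|_*^{\rho-1}$. Then for all $k$,*

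$$\delta_{k+1}\le\min\big\{q\delta_k,\ C\delta_k^{\,1+\gamma(\rho-1)/2}\big\},$$

*where $C$ depends only on $M$ and the structural parameters.*

**Proof.** For $\delta_k\ge1$ the linear bound suffices. For $0<\delta_k<1$, take $\lambda=\delta_k^{-1/2}$ in (15):

$$\delta_{k+1}\le C\delta_k\big(\eta_k+\delta_k^{\gamma/2}+W(0,\sqrt{\delta_k})^\gamma\big). \tag{16}$$

Now use the hypotheses and $\|g(y_k)\|_*\le C\delta_k$. □

For bounded $\delta_0$, this gives $\delta_k\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ iterations, independently of $n$. The hypothesis on $W$ holds, for example, when each $T_i$ is single-valued and uniformly Lipschitz on balls that avoid a set $\Sigma_i$, and the fraction of indices with $\operatorname{dist}(B_ix_*,\Sigma_i)\le t$ is $O(t^{\rho-1})$.

For one fixed variational problem, strict complementarity almost everywhere gives a uniform Q-superlinear rate with no degree assumption.

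**Corollary 4.5.** *In case (F), let all elements equal one pair $(\varphi,T)$ and let $b\in H^{-1}(\Omega;\mathbb R^m)$. Let $u_*$ minimize $\int_\Omega\varphi(Bu)-\langle b,u\rangle$ over $H_0^1$, and suppose that $T(Bu_*(\xi))$ is a singleton for almost every $\xi$. Fix a sequence $\eta_k\to0$ and a bound $R$. Then there is a sequence $\varepsilon_k\to0$ such that $\delta_{k+1}\le\varepsilon_k\delta_k$ for all $k$, all meshes and all starting points with $\delta_0\le R$.*

**Proof.** Write $W_J$ for $W$ on the mesh of level $J$. By (16) and $\delta_k\le q^kR$, it suffices to show that $\sup_JW_J(0,t)\to0$ as $t\to0$.

Let $\sigma(\xi,t)$ be the diameter of the image under $T$ of the closed ball of radius $t$ about $Bu_*(\xi)$. By upper semicontinuity and dominated convergence, $\int_\Omega\sigma(\xi,t)\,d\xi\to0$.

The discrete minimizers converge to $u_*$ in $H_0^1$ by Céa's lemma. Where $|Bx_*-Bu_*|\le t$, Lemma 2.2 bounds the defects at scales up to $t$ by $\sigma(\xi,2t)$. Hence

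$$\limsup_{J\to\infty}W_J(0,t)\le\int_\Omega\sigma(\xi,2t)\,d\xi .$$

For each fixed $J$, $W_J(0,t)$ decreases to zero with $t$, by (2). These two facts give the uniform convergence. □

## 5. Lower bounds

We now consider deterministic methods that know the mesh and $b$ but learn the elements only through element evaluations. Their arithmetic work is unrestricted. The proofs use resisting oracles in the sense of [15].

We work in case (F) with $m=1$, $b=0$ and starting point $0$, so that the initial error is $\|x_*\|$. Fix an odd, piecewise quadratic $C^1$ function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $|\chi''|\le1$ and support in $(-5,5)$. For example, let $\chi'$ be even and interpolate linearly the values $1,1,-1,-1,0$ at $0,1,3,3.5,4.5$. Let $\mathcal F$ be the semialgebraic family of elements

$$\varphi(z)=\tfrac12|z|^2+a\sigma\,\chi\Big(\frac{z_D-z_0}\sigma\Big),\qquad z_0\in\mathbb R,\quad\sigma>0,\quad0\le a\le\sigma/2,$$

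with their Clarke Hessians. We call the second term a *bump* with center $z_0$, scale $\sigma$ and height $a$. Theorem 4.3 applies to $\mathcal F$ with $\mu=1/2$ and $L=3/2$. An evaluation with $|z_D-z_0|>5\sigma$ does not detect the bump.

We shall place bumps on distinct simplices, renumbered $K_1,K_2,\dots$. Let $\ell_j(v)$ be the value of $\partial_Dv$ on $K_j$. Define $w_i\in X$ by

$$\int_\Omega\nabla w_i\cdot\nabla v=\ell_i(v)/n\qquad\text{for all }v\in X,$$

and put $H_{ji}=\ell_j(w_i)$. The field $\nabla w_i$ is the orthogonal projection of $1_{K_i}e_D$ onto $\nabla X$. Hence $|H_{ji}|\le1$ and $\|w_i\|^2=H_{ii}/n$.

Fix $\theta\in(0,1/2]$. Given heights $a_j\in[\theta^j/4,\theta^j/2]$, put $u_0=0$ and $u_l=-\sum_{j\le l}a_jw_j$. Give the $j$th bump the scale $\theta^j$ and the center $\ell_j(u_{j-1})$. For $l\ge j$ we have $|\ell_j(u_l-u_{j-1})|\le\theta^j$, so $\chi'=1$ at the corresponding argument. Therefore $u_l$ is the minimizer of the problem with the first $l$ bumps. Also $\|u_l\|\le\theta n^{-1/2}$.

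Suppose that $H_{ll}\ge1/8$ and that a method returns $\hat x$ without detecting bump $l$, the last one. One of the two extreme choices of $a_l$ then gives

$$\|\hat x-x_*\|\ge\frac{\theta^l}8\|w_l\|\ge\frac{\theta^{l-1}}{32}\|x_*\|. \tag{17}$$

In a *round*, a method submits at most one point for each element and then receives all the answers. An evaluation of $f$, its gradient and its C2 operator at one point is a round. Thus the algorithms of [18] proceed in rounds, with each trial point of a line search counted as one.

**Theorem 5.1.** *Let $D=2$ and $2^J\ge k+2$. For every deterministic method that uses $k$ rounds, there is a problem with elements in $\mathcal F$ on which its output satisfies*

$$\|\hat x-x_*\|\ge2^{-13k-5}\|x_*\| .$$

**Proof.** For $1\le j\le k+1$, let $K_j$ be the triangle with vertices $((j-1)h,0)$, $(jh,0)$ and $\xi_j=(jh,h)$. Then $\ell_j(v)=v(\xi_j)/h$. The stiffness matrix is the five-point Laplacian. Its inverse $G$ is entrywise positive, and $H_{ji}=G(\xi_j,\xi_i)/2$. The five-point equation gives

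$$H_{jj}\ge1/8,\qquad0<H_{j,i+1}\le4H_{ji}.$$

Take $\theta=2^{-13}$. After the method submits round $l$, we choose $a_l$ and answer according to the first $l$ bumps. A query $z$ already made at $K_j$, where $j>l$, is called *dangerous after round $l$* if

$$|z_2-\ell_j(u_l)|\le40\,\theta^{l+1}H_{j,l+1}.$$

If it is not dangerous and $j>l+1$, it is not dangerous after the next round either, because

$$|z_2-\ell_j(u_{l+1})|>39.5\,\theta^{l+1}H_{j,l+1}\ge40\,\theta^{l+2}H_{j,l+2}.$$

Give such a query the weight $2^{l+1-j}$, and let $\Phi_l$ be the total weight of the dangerous queries. We keep $\Phi_l<1$ by induction, starting from $\Phi_0=0$.

In round $l$ the weights of the previously dangerous queries double, and the new queries have total weight at most $2$. The candidates for being dangerous thus have total weight less than $4$. For each candidate, the values of $a_l$ that make it dangerous form an interval of length at most

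$$80\,\theta^{l+1}H_{j,l+1}/H_{jl}\le320\,\theta^{l+1}.$$

This is a fraction at most $1280\,\theta$ of the allowed range. By averaging, some $a_l$ gives $\Phi_l\le5120\,\theta<1$.

Since $\Phi_l<1$, no query at $K_{l+1}$ is dangerous after round $l$. All these queries therefore lie farther than $5\theta^{l+1}$ from the center of bump $l+1$. Thus all answers are consistent with the final problem, which has $k+1$ bumps, and its last bump is not detected. Apply (17). □

Hence no deterministic method with a bounded number of rounds per iteration has a mesh-independent superlinear rate on $\mathcal F$ in two dimensions. Some sequential use of the elements, as in Algorithm 3.2, is necessary.

Our last result allows arbitrary sequential evaluations. It shows that, already for $D=1$, Theorem 4.3 is optimal up to its constants.

**Theorem 5.2.** *Let $D=1$ and $k\ge1$, and choose the mesh with $8k\le n<16k$. For every deterministic method that makes at most $kn$ element evaluations, there is a problem with elements in $\mathcal F$ on which its output satisfies*

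$$\|\hat x-x_*\|\ge(22k)^{-12k}\|x_*\| .$$

**Proof.** Here $w_i'=1_{K_i}-1/n$. Thus $H_{ii}\ge1/2$, and on every interval without a bump, $u_l'$ has the common value $t_l=(a_1+\dots+a_l)/n$.

Take $\theta=(22k)^{-3}$, so that $40kn^2\theta<1$. Divide the evaluations into $4k$ consecutive groups of at most $n/4$. We maintain the following property: before group $l$, there are $l-1$ bumps, and all earlier query points are farther than $5\theta^l$ from $t_{l-1}$.

Answer group $l$ according to the current problem. Fewer than $n/2$ intervals have bumps, and at most $n/4$ are queried in this group. Choose as $K_l$ an interval of neither kind. Placing bump $l$ there, with center $t_{l-1}$, changes no earlier answer.

As $a_l$ varies, $t_l$ covers an interval of length $\theta^l/(4n)$. The points within $5\theta^{l+1}$ of a query have total length at most $10kn\theta^{l+1}$, which is smaller. So for $l<4k$ we can choose $a_l$ to maintain the property.

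For $l=4k$ the method has made all its evaluations without detecting bump $l$. Then (17) gives the factor $\theta^{4k-1}/32\ge\theta^{4k}$. □

## References

[1] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos, C. Sirotenko, LeAP-SSN: a semismooth Newton method with global convergence rates, arXiv:2508.16468, 2025.

[2] J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, Math. Programming 117 (2009) 5–19.

[3] J.H. Bramble, J.E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990) 1–22.

[4] X.-C. Cai, D.E. Keyes, Nonlinearly preconditioned inexact Newton algorithms, SIAM J. Sci. Comput. 24 (2002) 183–200.

[5] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[6] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[7] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, Princeton, NJ, 1983.

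[8] C. Gräser, O. Sander, Truncated nonsmooth Newton multigrid methods for block-separable minimization problems, IMA J. Numer. Anal. 39 (2019) 454–481.

[9] P.G. Gruber, J. Valdman, Solution of one-time-step problems in elastoplasticity by a slant Newton method, SIAM J. Sci. Comput. 31 (2009) 1558–1580.

[10] M. Hintermüller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optim. 13 (2003) 865–888.

[11] M. Hintermüller, M. Ulbrich, A mesh-independence result for semismooth Newton methods, Math. Programming 101 (2004) 151–184.

[12] C.T. Kelley, E.W. Sachs, Multilevel algorithms for constrained compact fixed point problems, SIAM J. Sci. Comput. 15 (1994) 645–667.

[13] P.J. Lanzkron, D.J. Rose, J.T. Wilkes, An analysis of approximate nonlinear elimination, SIAM J. Sci. Comput. 17 (1996) 538–559.

[14] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963) 189–206.

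[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] P. Oswald, Multilevel Finite Element Approximation: Theory and Applications, Teubner, Stuttgart, 1994.

[17] I.P.A. Papadopoulos, M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

[18] D. Pu, J. Zhang, Inexact generalized Newton methods for second order C-differentiable optimization, J. Comput. Appl. Math. 93 (1998) 107–122.

[19] L. Qi, C-differential operators, C-differentiability and generalized Newton methods, Applied Mathematics Report AMR 96/5, University of New South Wales, 1996.

[20] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

[21] A. Rodomanov, Y. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, Math. Programming 194 (2022) 159–190.

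[22] U. Rüde, Fully adaptive multigrid methods, SIAM J. Numer. Anal. 30 (1993) 230–248.

[23] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2003) 805–841.
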